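# Greedy link scheduling with unknown channel statistics and bounded approximation regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much throughput a greedy scheduler must lose, relative to its approximation guarantee, because it has to learn the channel rates. For link set $E$ and optimal schedule $M^*$, the known gap independent bound after $n$ slots is $O(\sqrt{|E||M^*|n\log n})$. We give an algorithm whose loss is $O(|E|\log d)$ at every horizon, where $d$ is the maximum degree of the conflict graph. For independent channels the loss is $O(|E|\log\log d)$. Each link computes its priority from its own observations and private random numbers, and the greedy construction is unchanged. For fixed interference degree, every policy loses $\Omega(|E|)$ in the worst case. We apply the algorithm to networks with stochastic arrivals, where the frame length no longer depends on the number of links, and extend it to general extendible constraints.

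*Keywords:* Wireless networks, Transmission scheduling, Combinatorial bandits

## 1. Introduction

Nearby links in a wireless network interfere, and the nodes must agree in each slot on which links will transmit. Greedy scheduling reaches this agreement with local messages. Each link announces a priority and transmits unless a conflicting link of higher priority does so. If the priorities are the mean link rates and the interference degree is $\chi$, the schedule obtains at least $1/\chi$ of the optimal throughput.

When the rates are unknown, the priorities must be learned from past transmissions. Stahlbuhk, Shrader and Modiano [1] use upper confidence bounds (UCB) for this purpose. They prove that over $n$ slots their algorithm falls short of the $1/\chi$ guarantee by $O(\sqrt{|E||M^*|n\log n})$, whatever the channel statistics. This bound determines the frame length of their queue-length-based scheduler.

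Up to the logarithm, the bound matches the minimax regret against the *optimal* schedule, so it may appear to be the right answer. However, the greedy guarantee is tight only when nearly every optimal link loses narrowly to a neighbor. This suggests a question: must a greedy scheduler resolve close comparisons between links in order to keep its guarantee?

In this work, we show that it need not. Each link claims a random rate and keeps the claim until its own observations refute it. It then lowers the claim by a random factor. A link typically ends with a claim that is too small by a constant factor and never corrects it. Nevertheless, the whole $1/\chi$ guarantee is retained in expectation, with an additive loss of $O(\log d)$ per link over all time. The long-run guarantee is in fact slightly better than that of the greedy scheduler that uses the true means.

Section 2 gives the model, and Section 3 reviews earlier results. The algorithm is described in Section 4. Section 5 contains the regret bound and two lower bounds, one for all policies and one for the UCB algorithm of [1]. We treat stochastic arrivals in Section 6 and more general constraints in Section 7.

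## 2. Network model and problem formulation

We use the model of [1]. The links $E$ are the vertices of a known conflict graph, and $\mathcal N(e)$ is the set of links that conflict with $e$. The permissible activation sets, denoted $\mathcal M$, are the independent sets of this graph. Let $d\ge2$ and $\chi\ge2$ satisfy

$$|\mathcal N(e)|\le d,\qquad |\mathcal N(e)\cap M|\le\chi\qquad\text{for all }e\in E,\ M\in\mathcal M.$$

Under primary interference the activation sets are matchings, and we may take $\chi=2$.

Link $e$ has capacity $c_t(e)\in[0,1]$ in slot $t$. The vectors $c_t$ are i.i.d. over time, with unknown means $\bar c(e)$. Capacities in the same slot may be arbitrarily correlated. When they are mutually independent, we say that the *channels are independent*. A policy chooses $M_t\in\mathcal M$ and then observes $c_t(e)$ for $e\in M_t$.

Each link also has a known weight $q(e)>0$. The basic problem has $q\equiv1$, and in Section 6 the weights will be queue backlogs. Let $\bar w(e)=q(e)\bar c(e)$ and $\bar w(M)=\sum_{e\in M}\bar w(e)$, and let $M^*$ maximize $\bar w(M)$ over $\mathcal M$. Since $M_t$ is independent of $c_t$, the approximation regret of [1] equals

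$$R^a_\chi(n)\triangleq\frac n\chi\,\bar w(M^*)-\mathbb E\sum_{t=1}^n\bar w(M_t).$$

### 2.1. Notation and additional assumptions

We make no assumption on the gaps between the means. Links of zero mean are removed from $M^*$. We write $x^+=\max\{x,0\}$ and set

$$\eta=\frac1{128d},\qquad J=8+\lceil\log_2d\rceil,\qquad \Theta=\{1,2^{-1},\dots,2^{-(J-1)}\}.$$

The smallest element of $\Theta$ is at most $\eta$. The algorithm uses an error probability $\delta$ and a threshold $\beta$, given by

$$\delta=\begin{cases}\eta/8&\text{in general},\\ 1/8&\text{if the channels are known to be independent},\end{cases}\qquad\beta=\log\frac J\delta. \tag{1}$$

Thus $\beta=O(\log d)$ in the first case and $\beta=O(\log\log d)$ in the second. In both cases $\beta>4$.

## 3. Approximation regret with uncertain channel statistics

Regret against a fraction of the optimum was studied for linear problems in [2] and brought to stochastic combinatorial bandits in [3]. UCB policies achieve the gap independent order $\sqrt{|E|Kn\log n}$ with any approximation oracle, where $K$ is the largest size of an activation set [4]. Against the exact optimum this order is tight up to the logarithm [5]. For greedy oracles, later work obtained gap dependent logarithmic bounds for Thompson sampling [6,7]. In wireless scheduling, [8] improves the fraction $1/2$ under primary interference by replacing the greedy construction with augmentations.

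Bounds that do not grow with $n$ are known when the benchmark lies below the attainable fraction by a relative margin $g$. For explicitly listed arms, a bound proportional to $1/g$ follows from [9]. Quinn and Aggarwal [10] obtain bounds proportional to $1/g^2$ for several nonlinear problems with adversarial rewards and aggregate feedback. In some cases they create the margin by sharpening an approximation factor.

We also create a margin, but it is small. Ordering links at random gives no constant improvement over $1/2$ as the degree grows [11], and our margin is of order $1/d$. A bound polynomial in $1/g$ would therefore cost a factor of at least $d$ per link. In our analysis the margin enters only through a logarithm. For matchings, randomness shared at the nodes does give a constant margin [12]. For the constraints of Section 7, no efficient algorithm has one.

Several of our tools come from other settings. Randomized geometric rounding of weights is used for online matching in [13]. Removing one element to obtain a threshold that is independent of its random rank is the device of [14], also used in [12]. Our stopping rule is a one-sided sequential test of the kind studied in [15]. The new steps are a coupling that applies the removal argument to an entire learning trajectory, and an accounting in which a wrong priority costs $O(\beta)$ regardless of the gap. We know of no earlier bound at the greedy ratio that is independent of both the horizon and the gaps and is nearly linear in $|E|$.

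## 4. Learning greedy schedules

### 4.1. Greedy construction

Given distinct priorities, the greedy construction scans the links in decreasing order of priority. It accepts a link whenever the accepted set remains in $\mathcal M$. For conflict graphs, the same set results from repeatedly accepting locally heaviest links, which can be done in a distributed manner [1,16].

### 4.2. Online learning algorithm

Each link stores a claimed rate $V(e)$. It also stores the number of activations $T(e)$ and the total observed capacity $S(e)$ since that claim was made. In Fig. 1, every occurrence of $\xi$ is a new uniform random variable on $(0,1)$.

> Set $V(e)\leftarrow\sqrt\xi$, $T(e)\leftarrow0$ and $S(e)\leftarrow0$ for each $e\in E$.
>
> In each slot $t=1,2,\dots$:
>
> 1. Construct $M_t$ greedily with priorities $q(e)V(e)$.
> 2. Each $e\in M_t$ sets $T(e)\leftarrow T(e)+1$ and $S(e)\leftarrow S(e)+c_t(e)$.
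> 3. Each $e\in M_t$ *rejects* its claim if, for some $\theta\in\Theta$,
> $$V(e)T(e)-S(e)\ \ge\ \tfrac\theta2V(e)T(e)+\tfrac\beta\theta .$$
> It then sets $V(e)\leftarrow V(e)\sqrt\xi$, $T(e)\leftarrow0$ and $S(e)\leftarrow0$.

**Fig. 1.** Random Ladder Algorithm.

The algorithm uses neither $n$ nor $\chi$. We let $W_t(e)$ denote the priority of $e$ in slot $t$, and we call $X_t(e)=W_t(e)-\bar w(e)$ its *excess*.

The successive claims of a link can be drawn before time starts. We call them its *rungs*, and their sequence its *ladder*. Because $-\log\sqrt\xi$ is exponential with rate 2, the ladders are independent Poisson processes on $(0,1)$ with intensity $2\,\mathrm dv/v$. In particular, ties have probability zero.

## 5. Performance analysis

### 5.1. Regret bounds

We first bound the time spent on false claims. The following lemma applies to any run in which links update as in Fig. 1 and activations are chosen without seeing current or future capacities.

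**Lemma 1.** *Fix a link $e$ and a horizon $n$.*

1) *Given the ladders, a rung $v\le\bar c(e)$ is ever rejected with probability at most $\delta$.*

2) *For every measurable $\psi\ge0$,*

$$\mathbb E\sum_{t=1}^n\psi(X_t(e))\,\mathbf 1_{\{e\in M_t,\ X_t(e)\ge\eta W_t(e)\}}\le8\beta q(e)\int_0^\infty\frac{\psi(x)}{x^2}\,\mathrm dx. \tag{2}$$

**Proof.** Condition on the ladders. Let $T$ and $S$ count the activations and the capacity observed at rung $v$. If $v\le\bar c(e)$, convexity gives

$$\mathbb E\exp(-\theta c_t(e))\le1-\bar c(e)(1-\exp(-\theta))\le\exp\big(-v(\theta-\theta^2/2)\big).$$

Hence $\exp(\theta(vT-S)-\theta^2vT/2)$ is a nonnegative supermartingale starting at 1. Rejection through $\theta$ requires it to reach $\exp(\beta)$. The maximal inequality and a union bound give probability at most $J\exp(-\beta)=\delta$.

Now suppose $g=1-\bar c(e)/v\ge\eta$, and choose $\theta\in\Theta$ with $g/2<\theta\le g$. The rung had not been rejected before its last activation. Therefore, after $n$ slots,

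$$vT-S\le\theta vT/2+\beta/\theta+1.$$

Since $\mathbb ES=\bar c(e)\mathbb ET$, we obtain $(g-\theta/2)\,v\,\mathbb ET\le\beta/\theta+1$. Using $\theta(g-\theta/2)\ge3g^2/8$ and $g-\theta/2\ge g/2$,

$$\mathbb ET\le\frac1v\Big(\frac{8\beta}{3g^2}+\frac2g\Big)\le\frac{4\beta}{vg^2}=\frac{4\beta v}{(v-\bar c(e))^2}.$$

Multiply this by $\psi(q(e)(v-\bar c(e)))$, sum over the rungs with $g\ge\eta$, and average over the ladder using its intensity $2\,\mathrm dv/v$. The substitution $x=q(e)(v-\bar c(e))$ gives (2). □

We next divide the reward among the optimal links. The *blocker* of $o\in M^*$ in slot $t$ is the link of highest priority in $M_t\cap\mathcal N(o)$, if there is one. Under the greedy construction, a blocker has higher priority than $o$, and a link with no blocker is active. Define the *credit*

$$\pi_t(o)=\begin{cases}\bar w(f)&\text{if }o\text{ has blocker }f,\\ 2\bar w(o)&\text{if }o\text{ has no blocker}.\end{cases}$$

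**Lemma 2.** *In every slot, $\sum_{o\in M^*}\pi_t(o)\le\chi\bar w(M_t)$.*

**Proof.** A link of $M^*$ with no blocker belongs to $M_t$ and blocks nothing. Its credit is at most $\chi$ times its own weight because $\chi\ge2$. Every other link of $M_t$ blocks at most $\chi$ links of $M^*$. □

The blocker of $o$ depends on the whole history, including earlier activations of $o$. To control this dependence, fix $o\in M^*$ and let $Z$ be $q(o)$ times the highest rung of $o$ that does not exceed $\bar c(o)$. We call this rung the *first valid rung*.

Define the *reference run* for $o$ to use the same ladders and capacities as the actual run. The only difference is that $o$ leaves the network permanently when it would move to its first valid rung. Let $f_t$ be the blocker of $o$ in the reference run, $u_t$ its priority, and $b_t=\bar w(f_t)$. These remain defined after $o$ has left. If there is no blocker, set $u_t=b_t=0$.

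**Lemma 3.** *In the actual run, for every $t$:*

1) *If $u_t>Z$, then the blocker of $o$ is $f_t$, and it has priority $u_t$.*

2) *If $u_t<Z$ and $o$ has not rejected its first valid rung, then $o$ has no blocker.*

**Proof.** Call a link *high* if it is present and its priority exceeds $Z$. We claim that in each slot the two runs have the same high links, with the same values of $V$, $T$ and $S$.

This holds in the first slot. High links are scanned before all others, so the same high links are accepted in both runs. They make the same observations and updates. Link $o$ ceases to be high in the actual run exactly when it leaves the reference run. Finally, a link that is not high never becomes high, since priorities do not increase. The claim follows by induction.

The two scans therefore agree on the high links, which proves 1). In case 2), the priority of $o$ is at least $Z$. Any blocker would be high and would also be the blocker in the reference run, contradicting $u_t<Z$. □

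These lemmas give our main result, which is proved in Appendix A.

**Theorem 1.** *For every conflict graph, every distribution of the capacities and every $n$, the Random Ladder Algorithm satisfies*

$$\mathbb E\sum_{t=1}^n\bar w(M_t)\ \ge\ \Big(1+\frac1{512d}\Big)\frac n\chi\,\bar w(M^*)-40\beta\sum_{e\in E}q(e). \tag{3}$$

*In particular, for $q\equiv1$,*

$$\sup_nR^a_\chi(n)\le40\beta|E|=\begin{cases}O(|E|\log d)&\text{in general},\\ O(|E|\log\log d)&\text{for independent channels}.\end{cases}$$

Two balances explain the theorem. First, suppose a neighbor of $o$ has priority and mean weight equal to $r\bar w(o)$, with $r<1$. It blocks $o$ with probability $r^2$, so the expected credit is $(r^3+2-2r^2)\bar w(o)\ge\bar w(o)$. The slots that $o$ wins thus pay for its underestimate.

Second, suppose a neighbor is worse than $o$ by $\Delta$. A rung that is about $\Delta$ too high takes about $\beta/\Delta^2$ activations to reject. However, the ladder contains such a rung only with probability about $\Delta$. Each of these activations loses $\Delta$, so the gap cancels and the expected cost is $O(\beta)$.

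The guarantee holds in expectation, and the algorithm need not converge to the offline greedy set. Its regret against that set, the other measure considered in [1], can be linear.

### 5.2. Lower bounds

A loss proportional to the number of links cannot be avoided, even with centralized control. In this subsection $q\equiv1$.

**Theorem 2.** *Let $m\ge4\chi$ and $n\ge m$. Consider a disjoint union of stars with $m$ links each, under primary interference. For every policy there are independent Bernoulli channels such that*

$$R^a_\chi(n)\ge\frac{|E|}{8\chi^2}.$$

The proof is in Appendix B. For fixed $\chi$, Theorem 1 is therefore optimal within a factor $O(\log d)$, and within $O(\log\log d)$ for independent channels.

One might hope that a sharper analysis would give a similar bound for UCB. To rule this out, consider disjoint copies of a three-hop path whose middle hop consists of $m$ parallel links. Under primary interference, $\chi=2$ and $d=m+1$.

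**Theorem 3.** *Let $n\ge3$ and $m\log n\le n\le m^3/400$. On this network there are constant capacities for which the greedy UCB algorithm of [1] has*

$$R^a_2(n)\ge\tfrac18\sqrt{|E||M^*|n\log n}.$$

The proof is in Appendix C. The gap independent bound of [1] is thus tight for that algorithm throughout this range. At $n=\lfloor m^3/400\rfloor$ its regret is $\Omega(|E|d)$, compared with $O(|E|\log\log d)$ in Theorem 1.

## 6. Stochastic network control

Suppose now that packets arrive to link $e$ as a Bernoulli process $A_t(e)$ of rate $\lambda(e)$, and that

$$Q_{t+1}(e)=\big(Q_t(e)-c_t(e)\mathbf 1_{\{e\in M_t\}}\big)^++A_t(e).$$

Let $\Lambda$ be the set of rate vectors dominated by a convex combination of the vectors $(\bar c(e)\mathbf 1_{\{e\in M\}})_{e\in E}$, $M\in\mathcal M$. Put $\alpha=(1+1/(512d))/\chi$ and assume $\vec\lambda+\epsilon\vec1\in\alpha\Lambda$ for some $\epsilon>0$.

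We use the frame-based method of [1]. Frame $k$ starts in slot $t_k$ and lasts $n$ slots. In each frame we restart the algorithm of Fig. 1 on the backlogged links, with $q(e)=Q_{t_k}(e)$.

Let $\mu(e)\le n$ and $a(e)\le n$ be the offered service and the arrivals during the frame. Then $Q_{t_{k+1}}(e)\le(Q_{t_k}(e)-\mu(e))^++a(e)$. For $L_k=\frac12\sum_eQ_{t_k}(e)^2$, this gives

$$\mathbb E[L_{k+1}-L_k\mid\vec Q_{t_k}]\le|E|n^2+\sum_eQ_{t_k}(e)\big(n\lambda(e)-\mathbb E[\mu(e)\mid\vec Q_{t_k}]\big).$$

The assumption on the rates implies $\alpha\bar w(M^*)\ge\sum_eQ_{t_k}(e)(\lambda(e)+\epsilon)$. By (3),

$$\mathbb E[L_{k+1}-L_k\mid\vec Q_{t_k}]\le|E|n^2-(\epsilon n-40\beta)\sum_eQ_{t_k}(e).$$

Choose $n\ge80\beta/\epsilon$ and sum over the frames. The time-averaged expected backlog is then finite, which implies rate stability because arrivals and service are bounded [17]. We have proved the following.

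**Theorem 4.** *If $\vec\lambda+\epsilon\vec1\in\alpha\Lambda$, then frames of length $n=\lceil80\beta/\epsilon\rceil$ make all queues rate stable, and*

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{e\in E}\mathbb EQ_{t_k}(e)\le\frac{2|E|n}\epsilon.$$

The improvement lies in the frame length. The region $\Lambda/\chi$ is already supported by maximal scheduling [18], and larger regions are available at higher complexity [8]. The analysis in [1] calls for frames of order $|E||M^*|/\epsilon^2$, up to a logarithm. Here the length is $O(\epsilon^{-1}\log d)$, however many links the network has.

## 7. Extensions to other scheduling constraints

Some constraints are not pairwise. For example, a node with several radios can serve a limited number of links at once. Following [19], a family $\mathcal M$ closed under subsets is *$\chi$-extendible* if it has the following property. Whenever $I\subseteq C\in\mathcal M$, $f\notin C$ and $I\cup\{f\}\in\mathcal M$, there is a set $Y\subseteq C\setminus I$ with

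$$|Y|\le\chi\qquad\text{and}\qquad(C\setminus Y)\cup\{f\}\in\mathcal M.$$

This class contains the conflict graphs of Section 2, multi-radio constraints with $\chi=2$, and intersections of $\chi$ matroids.

The greedy construction achieves the ratio $1/\chi$ on these families [19]. Given only feasibility queries, no polynomial-time algorithm improves this ratio by a constant, even when the weights are known [20]. Our algorithm has bounded regret at exactly this ratio.

**Theorem 5.** *Let $\mathcal M$ be $\chi$-extendible, with $\chi\ge2$, $|E|\ge2$ and $q\equiv1$. The Random Ladder Algorithm with $d=|E|$ satisfies*

$$\sup_nR^a_\chi(n)\le1000\beta|E|\Big(1+\log\frac{8|E|}{\eta^2}\Big)=O(|E|\log^2|E|).$$

The proof is in Appendix D. The additional logarithm arises because one link may block optimal links of many different weights over time.

## 8. Conclusion

A greedy scheduler can retain its approximation guarantee without learning the channel rates accurately. With random claims that are lowered only when refuted, the approximation regret is bounded in time and nearly linear in the number of links. We have not determined whether the remaining factors $\log d$ and $\log\log d$ are necessary, or the optimal dependence on $\chi$.

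## Appendix A. Proof of Theorem 1

Fix $o\in M^*$, write $w=\bar w(o)$, and consider its reference run. Define

$$p_t=\min\{u_t,b_t\}+\tfrac32(w-u_t)^+ .$$

We first show that

$$\mathbb E\pi_t(o)\ge\mathbb Ep_t-\tfrac\eta4w. \tag{A.1}$$

Let $F$ be the event that $o$ ever rejects its first valid rung. By Lemma 3,

$$\pi_t(o)\ge b_t\mathbf 1_{\{Z<u_t\}}+2w\,\mathbf 1_{\{Z>u_t\}}\mathbf 1_{F^c}. \tag{A.2}$$

Let $\mathcal G$ be generated by the capacities, the ladders of the other links, and the rungs of $o$ above $\bar c(o)$. The reference run is $\mathcal G$-measurable. A Poisson process is independent on disjoint intervals, so $Z$ is independent of $\mathcal G$, and

$$\mathbb P(Z<rw)=\exp\big(-2\log(1/r)\big)=r^2,\qquad0<r\le1.$$

Put $r_t=\min\{u_t/w,1\}$. In the general case of (1), Lemma 1 gives $\mathbb P(F)\le\eta/8$. Then (A.2) implies

$$\mathbb E\pi_t(o)\ge\mathbb E\big[b_tr_t^2+\tfrac74w(1-r_t^2)\big]-\tfrac\eta4w, \tag{A.3}$$

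where we have weakened the coefficient 2 to $7/4$.

For independent channels we generate the observations differently. Attach to every rung of every link its own i.i.d. sequence from that link's capacity distribution. In both runs, an activation reads the next entry of the sequence at the current rung. This preserves the law of each run, and the proof of Lemma 3 is unchanged.

In this construction, let $\mathcal G$ contain the rungs listed above and only their sequences. The sequence at the first valid rung is independent of $\mathcal G$ and $Z$. Hence the supermartingale bound of Lemma 1 gives $\mathbb P(F\mid\mathcal G,Z)\le1/8$, and (A.3) again follows from (A.2).

If $u_t\ge w$, the bracket in (A.3) equals $b_t\ge p_t$. If $u_t=rw$ with $r<1$, we use $\min\{u_t,b_t\}\le b_t$ and $\min\{u_t,b_t\}\le rw$ to obtain

$$b_tr^2+\tfrac74w(1-r^2)-p_t\ \ge\ w(1-r^2)(\tfrac74-r)-\tfrac32w(1-r)=w(1-r)^2(r+\tfrac14)\ge0.$$

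This proves (A.1).

Next, let $B$ be the event that no rung of a neighbor of $o$ gives a priority in $[(1-8\eta)w,(1+8\eta)w]$. Multiplication by $q(f)$ preserves the intensity $2\,\mathrm dv/v$, so

$$\mathbb P(B)\ge\Big(\frac{1-8\eta}{1+8\eta}\Big)^{2d}\ge1-32\eta d=\frac34.$$

Define the target $\sigma=(1+\eta)w$ on $B$ and $\sigma=(1-\eta)w$ otherwise. Then $\mathbb E\sigma\ge(1+\eta/2)w$, and (A.1) gives

$$\mathbb E\pi_t(o)\ge(1+\tfrac\eta4)w-\mathbb E(\sigma-p_t)^+. \tag{A.4}$$

Suppose that $p_t<\sigma$. The blocker $f_t$ exists, since otherwise $p_t=3w/2$. The definitions of $p_t$ and $B$ give

$$p_t\ge w+\tfrac12|u_t-w|-(u_t-b_t)^+,\qquad\sigma+\eta w\le w+\tfrac14|u_t-w|.$$

Therefore the excess $x_t=u_t-b_t$ of the blocker satisfies

$$x_t>\eta w+\tfrac14|u_t-w|\ge\eta u_t. \tag{A.5}$$

In particular $u_t>b_t$, so $p_t\ge b_t$. Let $\Delta_f=(1+\eta)w-\bar w(f)$. By (A.5),

$$0<\sigma-p_t\le\Delta_{f_t}=\eta w+(w-u_t)+x_t\le5x_t. \tag{A.6}$$

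For each $f\in\mathcal N(o)$ with $\Delta_f>0$, apply (2) to the reference run with $\psi(x)=\Delta_f\mathbf 1_{\{x\ge\Delta_f/5\}}$. The integral in (2) equals 5, whatever the value of $\Delta_f$. By (A.5) and (A.6),

$$\sum_{t=1}^n\mathbb E(\sigma-p_t)^+\le40\beta\sum_{f\in\mathcal N(o)}q(f).$$

Now sum (A.4) over $t$ and over $o\in M^*$. Each link has at most $\chi$ neighbors in $M^*$, so Lemma 2 yields

$$\chi\,\mathbb E\sum_{t=1}^n\bar w(M_t)\ge(1+\tfrac\eta4)\,n\,\bar w(M^*)-40\beta\chi\sum_{f\in E}q(f).$$

Dividing by $\chi$ gives (3). □

## Appendix B. Proof of Theorem 2

Let $\rho=m/(2\chi n)$. In each star, choose one link independently and uniformly, and give it Bernoulli($\rho$) capacities. All other capacities are zero.

Fix a star, and condition on the policy's random choices and on all data of the other stars. Let $n_i$ be the number of times the policy would activate link $i$ of this star if every observation in the star were zero. Then $\sum_in_i\le n$. If $i$ is the chosen link, the probability of ever seeing a success is $1-(1-\rho)^{n_i}\le\rho n_i$. Averaged over $i$, this is at most $\rho n/m=1/(2\chi)$.

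After a first success, the expected remaining reward in the star is at most $\rho n$. The star therefore earns at most $(1+\rho n)/(2\chi)$ in expectation, against a benchmark of $\rho n/\chi$. Since $\rho n\ge2$, its regret is at least

$$\frac{\rho n-1}{2\chi}\ge\frac{\rho n}{4\chi}=\frac m{8\chi^2}.$$

Summing over the stars proves the bound on average. It therefore holds for some choice of the links. □

## Appendix C. Proof of Theorem 3

The algorithm of [1] uses the priority $\widehat w_t(e)+\sqrt{2\log t/T_t(e)}$. Here $\widehat w_t(e)$ is the sample mean, $T_t(e)$ is the number of earlier activations, and the priority is infinite when $T_t(e)=0$.

Set $\Delta=\frac12\sqrt{m\log n/n}\le\frac12$. Give the outer links capacity $\frac12$ and the middle links capacity $\frac12-\Delta$. The hypotheses imply $n\ge m\ge20$.

In each copy, every slot activates either both outer links or one middle link. Let $K$ be the number of slots of the first kind. We claim that $K\le4n/m+1$.

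Suppose otherwise, and let $t$ be the last such slot. Each outer link then has $K-1>4t/m$ earlier activations, and its priority is at least that of every middle link. All middle links must have been activated, so $t>m$. One of them has at most $t/m$ activations. Hence

$$\Delta\ge\sqrt{\frac{2m\log t}t}-\sqrt{\frac{2\log t}{K-1}}\ge\frac12\sqrt{\frac{2m\log t}t}\ge\frac12\sqrt{\frac{2m\log n}n}=\sqrt2\,\Delta,$$

which is a contradiction.

Thus $K\le5n/m$. Using $400n\le m^3$, the regret of the copy is

$$(n-K)\Delta-\frac K2\ge n\Delta-K\ge\frac12\sqrt{mn\log n}-\frac{5n}m\ge\frac14\sqrt{mn\log n}.$$

With $k$ copies, $\sqrt{|E||M^*|}=k\sqrt{2(m+2)}\le2k\sqrt m$, and the result follows. □

## Appendix D. Proof of Theorem 5

We first redefine blockers using the exchange argument of [19]. Fix one admissible set $Y$ for each triple $(I,C,f)$ in the definition of extendibility. During a greedy scan, let $I$ be the accepted set, and maintain a set $C$ that starts as $M^*$. When the scan accepts a link $f\notin C$, replace $C$ by $(C\setminus Y)\cup\{f\}$ and call $f$ the blocker of each link in $Y$. Throughout the scan, $I\subseteq C\in\mathcal M$ and $C\setminus I\subseteq M^*$.

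A link of $M^*$ that is still in $C$ when scanned is accepted, is never removed, and blocks nothing. Every other link of $M^*$ has exactly one blocker, of higher priority. Each accepted link blocks at most $\chi$ links. Moreover, the assignments made during an initial part of the scan depend only on that part. Lemmas 2 and 3 therefore hold with the same proofs.

Define the event $B$ using all links other than $o$. Since $d=|E|$, inequalities (A.4)–(A.6) remain valid.

We may assume $\bar w(M^*)>0$. Let

$$w_{\max}=\max_{o\in M^*}\bar w(o),\qquad w_0=\frac{\eta w_{\max}}{8|E|},\qquad O=\{o\in M^*:\bar w(o)\ge w_0\}.$$

Then $\bar w(O)\ge(1-\eta/8)\bar w(M^*)$, and so $(1+\eta/4)\bar w(O)\ge\bar w(M^*)$. Define

$$\psi(x)=5\min\{x,w_{\max}\}\mathbf 1_{\{x\ge\eta w_0\}},\qquad\text{for which}\qquad\int_0^\infty\frac{\psi(x)}{x^2}\,\mathrm dx=5\Big(1+\log\frac{8|E|}{\eta^2}\Big).$$

Fix $o\in O$ and suppose that $p_t<\sigma$, which is a $\mathcal G$-measurable event. By (A.5), (A.6) and $\sigma\le2w_{\max}$, we have $\sigma-p_t\le\psi(x_t)$ and $x_t\ge\eta u_t$. Inequality (A.5) also gives $u_t>(w-u_t)/4$, that is, $u_t>w/5$. Hence $\mathbb P(Z<u_t\mid\mathcal G)\ge1/25$.

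When $Z<u_t$, Lemma 3 shows that $f_t$ blocks $o$ in the actual run with the same priority. Consequently,

$$\mathbb E(\sigma-p_t)^+\le25\,\mathbb E\sum_{f\in E}\psi(X_t(f))\,\mathbf 1_{\{f\text{ blocks }o\text{ in slot }t,\ X_t(f)\ge\eta W_t(f)\}},$$

where the right-hand side refers to the actual run.

Sum this inequality over $o\in O$ and $t\le n$. An active link blocks at most $\chi$ links per slot, so (2) bounds the total by

$$25\chi\cdot8\beta|E|\cdot5\Big(1+\log\frac{8|E|}{\eta^2}\Big).$$

Finally, sum (A.4) over the same range, apply Lemma 2, and divide by $\chi$. □
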